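# Generalization Bounds for $f$-Domain-Adversarial Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In unsupervised domain adaptation, a predictor is trained with labels from one distribution and evaluated on another. Acuna et al. (2021) bound its target risk through a discrepancy built from an $f$-divergence, first for the true distributions and then for finite samples. Their finite-sample argument combines five uniform deviation estimates with Talagrand's contraction lemma. We give a shorter proof in which the discrepancy is never estimated. One deterministic inequality, valid for every pair of distributions, gives the population bound and applies unchanged to the samples. A single concentration step on the target sample then finishes the proof. The result is also stronger: the source complexity and the Lipschitz assumption disappear, and the coefficient of the target complexity drops from $2(1+L)$ to the optimal value $2$. For a fixed hypothesis, no complexity term is needed.

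## 1. Introduction

Labeled data often come from a distribution other than the one on which a model will be used. *Unsupervised domain adaptation* asks what can be guaranteed when the learner sees labeled source examples and only unlabeled target examples.

The classical answer bounds the target risk by the sum of the source risk, a discrepancy between the domains, and the risk of the best joint hypothesis (Ben-David et al., 2010). Acuna et al. (2021) proved such a bound for a discrepancy defined through the Fenchel conjugate of an $f$-divergence generator. This bound is their main theoretical result. It has a population form (their Theorem 2) and a finite-sample form (their Theorem 3).

Most of the work lies in passing from the first form to the second. The original proof replaces each population quantity by its empirical counterpart and pays a uniform deviation bound for each replacement. One of these quantities contains the nonlinear conjugate, which calls for a Lipschitz assumption and the contraction lemma.

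**Contributions.** We reverse the order of the argument. We first move from the target distribution to the target *sample*, and only then compare target with source. That comparison is deterministic, so neither the source sample nor the conjugate enters any probability estimate. This proves both forms of the bound at full strength, with McDiarmid's inequality as the only imported result. The population form already had a short proof. Our one-chain version of it uses the same elementary facts, and we claim no new idea there. The simplification lies in the finite-sample form, where four of the five deviation estimates and the contraction lemma are removed.

## 2. Preliminaries

Let $P_s,P_t$ be the source and target distributions on $\mathcal X$, with labeling functions $f_s,f_t:\mathcal X\to\mathcal Y$. Let $\mathcal H$ be a class of maps $\mathcal X\to\mathcal Y$. We write $\hat P_s,\hat P_t$ for the empirical distributions of $n$ i.i.d. points from each domain, and $x_1,\dots,x_n$ for the target points. As usual, all functions and suprema that we integrate are assumed measurable.

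**Loss and risks.** The loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ satisfies the triangle inequality in the form

$$|\ell(a,c)-\ell(a,b)|\le \ell(b,c). \tag{2.1}$$

The two halves of (2.1) are exactly the two triangle inequalities used by Acuna et al. (2021). They hold for every symmetric loss satisfying the usual triangle inequality.

We abbreviate $x\mapsto\ell(h(x),h'(x))$ to $\ell(h,h')$. The risks are

$$R_S(h)=\mathbb E_{P_s}\ell(h,f_s),\qquad R_T(h)=\mathbb E_{P_t}\ell(h,f_t),$$

and $\hat R_S,\hat R_T$ are their empirical versions. Fix $h^*\in\mathcal H$, independently of the samples, and put

$$\lambda^*=R_S(h^*)+R_T(h^*),\qquad \hat\lambda^*=\hat R_S(h^*)+\hat R_T(h^*).$$

The standard choice is the ideal joint hypothesis, a minimizer of $R_S+R_T$. Our upper bounds hold for any choice.

**The discrepancy.** Let $\phi:\mathbb R_+\to\mathbb R$ be convex and lower semi-continuous with $\phi(1)=0$. We assume that its conjugate $\phi^*(t)=\sup_{x\ge0}\{xt-\phi(x)\}$ is finite on $[0,1]$.

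**Definition 1 (Acuna et al., 2021).** For $h\in\mathcal H$ and probability distributions $\mu,\nu$ on $\mathcal X$,

$$\mathrm D^\phi_{h,\mathcal H}(\mu\|\nu)=\sup_{h'\in\mathcal H}\big|\mathbb E_\mu\,\ell(h,h')-\mathbb E_\nu\,\phi^*(\ell(h,h'))\big|.$$

**Complexity and concentration.** Let $\ell\circ\mathcal H=\{\ell(h,h'):h,h'\in\mathcal H\}$. With independent uniform signs $\sigma_i$, its empirical and expected Rademacher complexities on the target are

$$\hat{\mathfrak R}_T=\mathbb E_\sigma\sup_{u\in\ell\circ\mathcal H}\frac1n\sum_{i=1}^n\sigma_iu(x_i),\qquad \mathfrak R_T=\mathbb E\,\hat{\mathfrak R}_T .$$

The source complexities are defined in the same way. All of them are nonnegative. For $\delta\in(0,1)$ we set

$$\varepsilon=\sqrt{\log(1/\delta)/(2n)}.$$

We use the inequality of McDiarmid (1989) in the following form. If a function $W$ of $n$ independent variables changes by at most $c/n$ when any one variable is changed, then

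$$\Pr\,[\,W\le \mathbb EW+c\,\varepsilon\,]\ge1-\delta. \tag{2.2}$$

## 3. Discrepancies and Target Risk Bounds

We start by recalling the result to be proved.

**Theorem 1 (Acuna et al., 2021, Theorems 2 and 3).** *For $h\in\mathcal H$,*

$$R_T(h)\le R_S(h)+\mathrm D^\phi_{h,\mathcal H}(P_s\|P_t)+\lambda^*. \tag{3.1}$$

*If $\phi^*$ is $L$-Lipschitz, then with probability at least $1-\delta$,*

$$R_T(h)\le \hat R_S(h)+\mathrm D^\phi_{h,\mathcal H}(\hat P_s\|\hat P_t)+\hat\lambda^*+6\mathfrak R_S+2(1+L)\mathfrak R_T+5\varepsilon. \tag{3.2}$$

The original statement of (3.2) can be read for a fixed $h$ or for all $h$ simultaneously, and with expected or empirical complexities. We cover all of these readings. Complete proofs are in Appendix A.

### 3.1 Comparing two arbitrary distributions

Regard the right-hand side of (3.1) as a function of the two distributions:

$$B_h(\mu,\nu)=\mathbb E_\mu\ell(h,f_s)+\mathrm D^\phi_{h,\mathcal H}(\mu\|\nu)+\mathbb E_\mu\ell(h^*,f_s)+\mathbb E_\nu\ell(h^*,f_t).$$

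Let $g_h=\ell(h,h^*)+\ell(h^*,f_t)$ be the cost of going from $h$ to the target label by way of $h^*$.

**Lemma 1 (comparison).** *For all probability distributions $\mu,\nu$ on $\mathcal X$ and all $h\in\mathcal H$,*

$$\mathbb E_\nu\,\ell(h,f_t)\le\mathbb E_\nu\,g_h\le B_h(\mu,\nu).$$

At $(\mu,\nu)=(P_s,P_t)$ this is (3.1). The lemma requires no densities, so it also applies at $(\hat P_s,\hat P_t)$. There its right-hand side is

$$\hat B_h:=B_h(\hat P_s,\hat P_t)=\hat R_S(h)+\mathrm D^\phi_{h,\mathcal H}(\hat P_s\|\hat P_t)+\hat\lambda^* .$$

These are already the first three terms of (3.2), so none of them has to be estimated.

### 3.2 Domain Adaptation: Finite-Sample Bounds

Only the left-hand side of Lemma 1 remains to be moved from the sample to the population.

**Theorem 2 (finite-sample bound).** *Each of the following holds with probability at least $1-\delta$ over the target sample, simultaneously for all source samples. No Lipschitz assumption is needed.*

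*(a) For a given $h\in\mathcal H$:* $\quad R_T(h)\le\hat B_h+\varepsilon$.

*(b) For all $h\in\mathcal H$:* $\quad R_T(h)\le\hat B_h+2\mathfrak R_T+2\varepsilon$.

*(c) For all $h\in\mathcal H$:* $\quad R_T(h)\le\hat B_h+2\hat{\mathfrak R}_T+4\varepsilon$.

Since $L$ and the complexities are nonnegative, Theorem 2 implies (3.2) under each reading.

The middle term of Lemma 1 is what gives (b) and (c). The function $\ell(h,f_t)$ need not belong to $\ell\circ\mathcal H$. In contrast, $g_h$ is a member of $\ell\circ\mathcal H$ plus a function that does not depend on $h$.

## 4. Revisiting the Original Proof

### 4.1 The steps that are removed

The constants in (3.2) record the five estimates of the original argument. The table compares them with the cost of Theorem 2(b).

| Quantity estimated | Acuna et al. (2021) | This paper |
|---|---|---|
| Source risk of $h$ | $2\mathfrak R_S+\varepsilon$ | not estimated |
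| Source risk of $h^*$ | $2\mathfrak R_S+\varepsilon$ | not estimated |
| Target risk of $h^*$ | $2\mathfrak R_T+\varepsilon$ | included in $g_h$ |
| Source half of the discrepancy | $2\mathfrak R_S+\varepsilon$ | not estimated |
| Target half of the discrepancy | $2L\mathfrak R_T+\varepsilon$, by contraction | not estimated |
| Target mean of $g_h$ | not used | $2\mathfrak R_T+2\varepsilon$ |

Combining five estimates also calls for a union bound, which the printed proof does not carry out. Each part of Theorem 2 rests on a single event, so the stated confidence $1-\delta$ follows directly.

### 4.2 The steps that remain

The next two results are not used in the proof of Theorem 1. They show that its remaining ingredients cannot be dropped. Lemma 1 rests on two pointwise facts, namely (2.1) and $\phi^*(t)\ge t$. Both can be recovered from the bound itself.

**Proposition 1 (pointwise inequalities).** *Let $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ be any loss with $\ell(y,y)=0$. In Definition 1, replace $\phi^*$ by a bounded measurable $\psi:[0,1]\to\mathbb R_+$ with $\psi(0)=0$. Suppose (3.1) holds, with the ideal joint hypothesis, for all $P_s,P_t,f_s,f_t,\mathcal H$. Then $\psi(t)\ge t$ at every value $t$ of $\ell$. If $\psi$ is the identity, then $\ell$ also satisfies (2.1).*

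The one remaining complexity term is needed as well.

**Proposition 2 (sharpness).** *There is a problem with $P_s=P_t$, a metric loss and $\phi(x)=|x-1|$ such that, for every $n$,*

$$\mathfrak R_T\le\frac14+\frac{3}{4\sqrt n},$$

*and for every pair of samples some $h\in\mathcal H$ has $R_T(h)=\hat B_h+\frac12$.*

Letting $n\to\infty$ shows that, at this level of generality, the coefficient $2$ of $\mathfrak R_T$ in Theorem 2(b) cannot be lowered, whatever constant multiplies $\varepsilon$.

## 5. Related Work

**Theory.** Passing through a joint hypothesis by two triangle inequalities is the argument of Ben-David et al. (2010). Mansour et al. (2009) introduced discrepancies for general losses. Discrepancies with one hypothesis held fixed appear in Kuroki et al. (2019) and Zhang et al. (2019). The finite-sample target risk bounds in these papers go through an estimate of the population discrepancy from both samples.

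The closest precedent we know for working directly with the samples is also in Mansour et al. (2009). For kernel regularization algorithms, they use the empirical discrepancy to compare, deterministically, the hypotheses trained on the two samples. We are not aware of an earlier derivation of (3.2) along the lines given here.

**Bounds from $f$-divergences.** The use of $\phi^*(t)\ge t$ in this problem is due to Acuna et al. (2021). Wang and Mao (2024) develop refined discrepancies and localized bounds. Their estimate of the discrepancy still involves both domain complexities and a Lipschitz constant of $\phi^*$. They also point out an error in Lemma 1 of Acuna et al., in the claim that the discrepancy is at most the $f$-divergence. That claim is not part of Theorem 1, and we do not use it.

**Rademacher complexity.** Our probabilistic step is the standard combination of symmetrization and bounded differences (Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002; Mohri et al., 2018, Theorem 3.3). Our contribution is the choice of where to apply it.

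## 6. Conclusions

Both forms of the $f$-domain-adversarial generalization bound follow from one inequality between arbitrary distributions. Evaluating it on the samples leaves a single deviation to control, and that deviation involves neither the source domain nor the divergence. The resulting proof is shorter, needs fewer assumptions, and gives the optimal coefficient for the complexity term.

---

# Supplementary Material

## A. Proofs

This section contains the entire proof of Theorem 1. Write $u_h=\ell(h,h^*)$, so that $g_h=u_h+\ell(h^*,f_t)$.

**Lemma 1 (restated).** $\ \mathbb E_\nu\,\ell(h,f_t)\le\mathbb E_\nu\,g_h\le B_h(\mu,\nu)$.

*Proof.* We have

$$
\begin{aligned}
\mathbb E_\nu\ell(h,f_t)-\mathbb E_\nu\ell(h^*,f_t)
&\le \mathbb E_\nu u_h &&\text{by (2.1)}\\
&\le \mathbb E_\nu\phi^*(u_h) &&\text{since }\phi^*(t)\ge 1\cdot t-\phi(1)=t\\
&\le \mathrm D^\phi_{h,\mathcal H}(\mu\|\nu)+\mathbb E_\mu u_h &&\text{taking }h'=h^*\\
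&\le \mathrm D^\phi_{h,\mathcal H}(\mu\|\nu)+\mathbb E_\mu\ell(h,f_s)+\mathbb E_\mu\ell(h^*,f_s) &&\text{by (2.1).}
\end{aligned}
$$

Add $\mathbb E_\nu\ell(h^*,f_t)$ throughout. $\square$

**Theorem 2 (restated).** *Each of the following bounds on $R_T(h)-\hat B_h$ holds with probability at least $1-\delta$: (a) $\varepsilon$, for a given $h$; (b) $2\mathfrak R_T+2\varepsilon$, for all $h$; (c) $2\hat{\mathfrak R}_T+4\varepsilon$, for all $h$.*

*Proof.* (a) Lemma 1 at $(\hat P_s,\hat P_t)$ gives $\hat R_T(h)\le\hat B_h$. Apply (2.2) to $W=R_T(h)-\hat R_T(h)$, which has mean zero, with $c=1$.

(b) Let $Z=\sup_{h\in\mathcal H}(\mathbb E_{P_t}g_h-\mathbb E_{\hat P_t}g_h)$, a function of the target sample alone. Use the first inequality of Lemma 1 on the true distributions and the second on the samples. For every $h$,

$$R_T(h)\le\mathbb E_{P_t}g_h\le\mathbb E_{\hat P_t}g_h+Z\le\hat B_h+Z. \tag{A.1}$$

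The summand $\ell(h^*,f_t)$ of $g_h$ does not depend on $h$, so it contributes a term of mean zero to $Z$. With an independent copy $x'_1,\dots,x'_n$ of the target sample,

$$
\begin{aligned}
\mathbb EZ&=\mathbb E\sup_h\big(\mathbb E_{P_t}u_h-\mathbb E_{\hat P_t}u_h\big)
\le\mathbb E\sup_h\frac1n\sum_i\big(u_h(x'_i)-u_h(x_i)\big)\\
&=\mathbb E\sup_h\frac1n\sum_i\sigma_i\big(u_h(x'_i)-u_h(x_i)\big)\le2\mathfrak R_T .
\end{aligned}
$$

The first inequality is Jensen's. The signs may be inserted because swapping $x_i$ with $x'_i$ preserves the joint law. The last step splits the supremum in two and uses $u_h\in\ell\circ\mathcal H$.

Since $0\le g_h\le2$, changing one $x_i$ changes $Z$ by at most $2/n$. By (2.2), $Z\le2\mathfrak R_T+2\varepsilon$ with probability at least $1-\delta$. Substitute this in (A.1).

(c) Changing one $x_i$ changes $\hat{\mathfrak R}_T$ by at most $1/n$. Hence (2.2) applies with $c=4$ to $W=Z-2\hat{\mathfrak R}_T$, and $\mathbb EW\le0$ by the computation above. Thus $Z\le2\hat{\mathfrak R}_T+4\varepsilon$ with probability at least $1-\delta$. Substitute this in (A.1). $\square$

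## B. Examples for Section 4.2

**Proof of Proposition 1.** Fix labels $a,b,c$, and identify each label with the corresponding constant function.

For the first claim, let $P_s$ be uniform on $[0,1]$, let $P_t$ be uniform on $[0,2]$, and let $f_s=f_t=b$. Take $\mathcal H=\{b,h\}$, where $h=b$ on $[0,1]$ and $h=a$ on $(1,2]$. Then $R_S(h)=\lambda^*=0$, and (3.1) reads $\frac12\ell(a,b)\le\frac12\psi(\ell(a,b))$.

For the second claim, take $P_s=P_t$, so that the discrepancy vanishes. Let $\mathcal H=\{a,b\}$ and $h=a$, and let $(f_s,f_t)$ be either $(b,c)$ or $(c,b)$. In both cases the hypothesis $b$ shows that $\lambda^*\le\ell(b,c)$. The two instances of (3.1) give

$$\ell(a,c)\le\ell(a,b)+\ell(b,c),\qquad \ell(a,b)\le\ell(a,c)+\ell(b,c),$$

which together are (2.1). $\square$

**Proof of Proposition 2.** For $\phi(x)=|x-1|$ we have $\phi^*(t)=t$ on $[0,1]$. Let $P_s=P_t$ be uniform on $[0,1]$.

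The labels are a symbol $o$ and all pairs $(A,r)$ with $A\subset[0,1]$ finite and $r\in\{\frac12,1\}$. Put $(A,r)$ at distance $r$ from $o$, and put all other pairs of distinct labels at distance $1$. Every nonzero distance lies in $[\frac12,1]$, so this defines a metric $\ell$.

Let $f_s=f_t=h^*\equiv o$. For finite $A$, put $r_A=1-\frac12\mathbf 1_A$ and $h_A(x)=(A,r_A(x))$. Let $\mathcal H$ consist of $h^*$ and all the $h_A$. Then $\ell\circ\mathcal H$ consists of the zero function and the functions $r_A$, including $r_\emptyset=1$.

Given the two samples, let $A$ be the set of all their points. Each function $\ell(h_A,h')$ is constant on $A$, so the empirical discrepancy at $h_A$ is zero. Also $\hat R_S(h_A)=\frac12$ and $\hat\lambda^*=0$. Therefore $\hat B_{h_A}=\frac12$, whereas $R_T(h_A)=1$.

Finally, the target points are almost surely distinct. Let $m=\frac1n\sum_i\sigma_i$. The average $\frac1n\sum_i\sigma_ir_A(x_i)$ is largest for $A=\{x_i:\sigma_i=-1\}$, where it equals $\frac14+\frac34m$. Since $\mathbb E|m|\le n^{-1/2}$,

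$$\mathfrak R_T=\mathbb E\max\Big\{0,\ \frac14+\frac34m\Big\}\le\frac14+\frac3{4\sqrt n}.\qquad\square$$
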